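\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Counting Proof of the Learning Rate for\\ Animal Motion Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the Powell--Kurdila error bound for
piecewise constant estimates of a motion submanifold. With $N$ cells and
$m$ samples, the mean square error exceeds the squared approximation error
by at most $2M^2N/(m+1)$, where $M^2$ bounds the conditional second moment
of the data. The proof adds one sample, leaves each sample out in turn, and
observes that every cell contributes at most $2M^2$. It uses neither the
probabilities of the cells nor the distribution of the number of samples in
a cell. The original inequality is printed without a square on the norm. We
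prove that form for noise-free data on balanced cells, and close with
examples showing that it is false if either condition is dropped.
\end{abstract}

\section{Introduction}

A gait or other motion regime of an animal can be modeled by a
low-dimensional submanifold $Q$ of a space of measurements. Powell and
Kurdila \cite{pk} write $Q$ as the image of a known manifold $S$ under an
unknown map $\gamma$, and they estimate the map by least squares over a
partition of $S$. The case in which no such template is known is taken up
in \cite{koopman}. The main theorem of \cite{pk} identifies the estimate
$\gamma_{n,m}$ as a cellwise average. For a regressor $\gamma_\mu$ of
approximation order $r$, it asserts that each component satisfies
\begin{equation}
\EE\|\gamma^j_\mu-\gamma^j_{n,m}\|
\le C_1N^{-r}+C_2\frac{N\log N}{m},
\label{eq:printed}
\end{equation}
where $N=N(n)$ is the number of cells, $m$ is the number of samples, and the
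norm is that of $L^2_\mu(S)$.

This statement needs a correction, since \eqref{eq:printed} is false as
printed (Section~\ref{sec:examples}). The argument in \cite{pk} integrates a
tail bound for the \emph{squared} error, following \cite{binev}, and what it
yields is
\begin{equation}
\EE\|\gamma^j_\mu-\gamma^j_{n,m}\|^2
\le C_1N^{-2r}+C_2\frac{N\log N}{m},\quad N\ge2.
\label{eq:intended}
\end{equation}
We take \eqref{eq:intended} to be the theorem.

Several proofs of such bounds are available. Those in \cite{binev,pk}
separate light cells from heavy ones, apply Bernstein's inequality and a
union bound, and integrate the tail. The classical analysis of partitioning
estimates \cite[Ch.~4]{gkkw}, see also \cite[Prop.~2]{ag}, avoids the
logarithm. It computes a conditional variance, and then estimates an inverse
binomial moment and the probability of an empty cell. A third argument treats
the cell average as a quotient. It combines a perturbation inequality for
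quotients, an a priori bound on the average, and variance estimates for the
numerator and the denominator. This device is standard in importance
sampling (cf.\ \cite[Thm.~2.1]{apss}), and as we recall it is also how
Dziedziul and Wolnik \cite{dw} remove the logarithm from \cite{binev}.
Finally, Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite[Thm.~1]{mvz},
building on Forster and Warmuth \cite{fw}, bound the excess risk of truncated
least squares over any $N$-dimensional space by $8M^2N/(m+1)$. They compare
leave-one-out losses with the losses of the full-sample fit, using an update
formula involving leverage scores.

The first three arguments share one difficulty. The norm weights a cell by
its probability, the estimate divides by the random number of samples in
the cell, and these two quantities have to be compared. The aim of this paper
is to remove that step. We apply leave-one-out symmetry to the estimation
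error itself. A cell that holds $K$ samples then has weight $K$ and divisor
$K-1$, and the comparison becomes $K/(K-1)\le2$. Since no losses are
compared, the full-sample fit, update formula and truncation of the fourth
argument are not needed either.

The ingredients are old. The conditional variance computation is the one in
\cite{gkkw}, the symmetry is the one in \cite{fw,mvz}, and accounting for
empty cells by singletons is the Good--Turing idea \cite{good,robbins}. The
count can be viewed as a combinatorial replacement for the binomial estimates
in \cite{gkkw}. The rate $N/m$ is also known. What is offered here is the
shorter route to it.

Section~\ref{sec:formulation} sets up the learning problem and proves the
primary result,
\begin{equation}
\EE\|\gamma^j_\mu-\gamma^j_{n,m}\|^2
\le |\gamma^j_\mu|_r^2\,N^{-2r}+\frac{2M^2N}{m+1},
\label{eq:main}
\end{equation}
which implies \eqref{eq:intended} and allows unbounded noise. The same count
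gives \eqref{eq:printed} for noise-free data on balanced cells.
Section~\ref{sec:examples} contains the counterexamples. None of the proofs
relies on a cited result.

\section{Problem Formulation}
\label{sec:formulation}

\subsection{Geometry of the Motion}

As in \cite{pk}, let $S$ be a known compact, connected Riemannian manifold,
and let $\gamma:S\to Q$ be a homeomorphism onto a submanifold $Q$ of
$X=\RR^d$. A superscript $j\in\{1,\dots,d\}$ denotes a coordinate in $X$. The
proofs use only the measurable structure of $S$.

\subsection{The Learning Problem}

The samples $z_i=(s_i,x_i)$, $1\le i\le m$, are drawn independently from an
unknown probability measure $\mu$ on $S\times X$. We write $\mu_S$ for its
marginal on $S$ and $\gamma_\mu(s)=\int_Xx\,\mu(dx|s)$ for the regressor. We
assume that, for each $j$,
\begin{equation}
\int_X|x^j|^2\,\mu(dx|s)\le M^2\quad\text{for $\mu_S$-almost every }s.
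\label{eq:moment}
\end{equation}
The proof in \cite{pk} bounds the data through the compactness of $Q$. In
that case \eqref{eq:moment} holds with $M=\max_s\|\gamma(s)\|_X$. It also
holds for any bounded data, and for measurements of $\gamma(s)$ corrupted by
centered noise of bounded conditional variance.

\subsection{Function Spaces and Approximants}

Let $\|\cdot\|$ be the norm of $L^2_\mu(S):=L^2(S,\mu_S)$. For each $n$, fix
a measurable partition of $S$ into cells $S_{n,1},\dots,S_{n,N}$, where
$N=N(n)$. Let $H^S_n$ be the span of their indicator functions and $\Pi^S_n$
the orthogonal projection onto it. The approximation space
$A^{r,2}(L^2_\mu(S))$ consists of the $f\in L^2_\mu(S)$ for which
\[
|f|_r:=\sup_n N(n)^r\,\|f-\Pi^S_nf\|<\infty .
\]
For fixed $n$ and $j$, let $a_k$ and $\sigma_k^2$ be the mean and variance
of $x^j$ given $s\in S_{n,k}$. Both are set to zero on null cells, which
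almost surely receive no samples. The projection averages over cells, so
\begin{equation}
\Pi^S_n\gamma^j_\mu=\sum_{k=1}^Na_k1_{S_{n,k}},
\qquad a_k^2+\sigma_k^2\le M^2,
\label{eq:cells}
\end{equation}
where the inequality is \eqref{eq:moment} averaged over a cell.

\subsection{Empirical Risk Minimization}

The estimate is a minimizer over $\phi\in(H^S_n)^d$ of the empirical risk
\[
E_m(\phi)=\frac1m\sum_{i=1}^m\|x_i-\phi(s_i)\|_X^2 .
\]
This risk does not depend on the value of $\phi$ on a cell without samples.
We use the customary value zero there, that is, $0/0:=0$.

\begin{thm}
\label{th:main}
The empirical risk is minimized by
\begin{equation}
\gamma^j_{n,m}=\sum_{k=1}^N
\frac{\sum_{i=1}^m1_{S_{n,k}}(s_i)\,x_i^j}{\sum_{i=1}^m1_{S_{n,k}}(s_i)}
\,1_{S_{n,k}},
\label{eq:estimate}
\end{equation}
and the minimizer is unique on every cell that contains a sample. For all
$n$, $j$ and $m\ge1$,
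\begin{equation}
\EE\|\gamma^j_\mu-\gamma^j_{n,m}\|^2
\le\|\gamma^j_\mu-\Pi^S_n\gamma^j_\mu\|^2+\frac{2M^2N}{m+1}.
\label{eq:oracle}
\end{equation}
In particular, \eqref{eq:main} holds if
$\gamma^j_\mu\in A^{r,2}(L^2_\mu(S))$.
\end{thm}

\begin{proof}
The empirical risk is a sum, over coordinates and cells, of quadratics
$\frac1m\sum_{i:s_i\in S_{n,k}}(x_i^j-c)^2$, each with its own unknown $c$.
Each nonempty sum is least exactly when $c$ is the average of its $x_i^j$.
This gives \eqref{eq:estimate}.

Put $g=\Pi^S_n\gamma^j_\mu$. Since $\gamma^j_{n,m}-g\in H^S_n$,
\begin{equation}
\|\gamma^j_\mu-\gamma^j_{n,m}\|^2
=\|\gamma^j_\mu-g\|^2+\|\gamma^j_{n,m}-g\|^2 .
\label{eq:pyth}
\end{equation}
Draw one more independent sample $z_0$. For $0\le i\le m$, let $g_i$ be the
estimate \eqref{eq:estimate} built from the $m$ samples other than $z_i$. It
has the law of $\gamma^j_{n,m}$ and is independent of $s_i$, so
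\begin{equation}
(m+1)\,\EE\|\gamma^j_{n,m}-g\|^2
=\EE\sum_{i=0}^m\bigl(g_i(s_i)-g(s_i)\bigr)^2 .
\label{eq:loo}
\end{equation}
Condition on which cell contains each of $s_0,\dots,s_m$. This is a product
event, so the $x_i^j$ remain independent, and those in cell $k$ have mean
$a_k$ and variance $\sigma_k^2$. Suppose cell $k$ holds $K_k$ of the
samples. For each of them $g(s_i)=a_k$, while $g_i(s_i)$ is the average of
the other $K_k-1$ values, or zero if there are no others. The conditional
expectation of the cell's contribution to the sum in \eqref{eq:loo} is
therefore
\begin{equation}
\begin{cases}
0,&K_k=0,\\
a_k^2,&K_k=1,\\
K_k\,\sigma_k^2/(K_k-1),&K_k\ge2.
\end{cases}
\label{eq:count}
\end{equation}
By \eqref{eq:cells} this is at most $2M^2$, and there are $N$ cells.
\end{proof}

For $N\ge2$ we obtain \eqref{eq:intended} with $C_1=|\gamma^j_\mu|_r^2$ and
$C_2=2M^2/\log2$. For the unsquared norm, Jensen's inequality gives
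\[
\EE\|\gamma^j_\mu-\gamma^j_{n,m}\|
\le|\gamma^j_\mu|_r\,N^{-r}+M\sqrt{\frac{2N}{m+1}} .
\]
The constant $2$ in \eqref{eq:oracle} is attained when $N=m=1$ and $x^j$ is
$M$ times a fair random sign independent of $s$.

In \cite{pk} the constant $C_1$ is said not to depend on $\gamma$. This can
only refer to the factor in front of the seminorm, which here equals one.
Indeed, by \eqref{eq:pyth} the error is never below $\|\gamma^j_\mu-g\|$.
Letting $m\to\infty$ in \eqref{eq:printed} thus forces
$C_1\ge|\gamma^j_\mu|_r$, and this seminorm grows without bound when the data
are dilated.

The expressions in \eqref{eq:count} are exact. As a result they also give the
printed inequality \eqref{eq:printed}, without its logarithm, in the
following case.

\begin{thm}
\label{th:exact}
Suppose that $x_i=\gamma(s_i)$, that $\gamma^j\in A^{r,2}(L^2_\mu(S))$, and
that every non-null cell has measure at least $\kappa/N$ for some $\kappa>0$.
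Then
\[
\EE\|\gamma^j-\gamma^j_{n,m}\|
\le\sqrt2\,|\gamma^j|_r\,N^{-r}+\frac{M}{\kappa}\,\frac Nm .
\]
\end{thm}

\begin{proof}
Keep the notation of the previous proof and put $p_k=\mu_S(S_{n,k})$. Here
$\gamma_\mu=\gamma$ and $\sum_kp_k\sigma_k^2=\|\gamma^j-g\|^2$. The
contribution \eqref{eq:count} is at most
$K_k\sigma_k^2+a_k^21_{\{K_k=1\}}$, whose expectation is
\[
(m+1)\,p_k\bigl(\sigma_k^2+a_k^2(1-p_k)^m\bigr).
\]
Summing over $k$ and using \eqref{eq:pyth} and \eqref{eq:loo}, we get
\[
\EE\|\gamma^j-\gamma^j_{n,m}\|^2
\le2\|\gamma^j-g\|^2+M^2e^{-\kappa m/N}.
\]
Take square roots, apply Jensen's inequality, and use $e^{-u}\le1/(2u)$ with
$u=\kappa m/(2N)$.
\end{proof}

\section{Examples}
\label{sec:examples}

Two examples show that \eqref{eq:printed} fails once either noise or
unbalanced cells are allowed, even if $C_1$ and $C_2$ may depend on both
$\gamma$ and $\mu$. They play no part in the proofs above.

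We take $S$ to be the circle, as in the gait experiments of \cite{pk}.
Parametrize it by $s\in[0,1)$ and let
$\gamma(s)=(\cos2\pi s,\sin2\pi s)$. Use the nested partitions into $N=4^n$
equal half-open arcs, and take $m=N^2$ samples. Since $\gamma^j$ varies by at
most $2\pi/N$ on a cell, $|\gamma^j|_1\le2\pi$ for every $\mu_S$. In both
examples $\gamma_\mu=\gamma$, so \eqref{eq:printed} would imply
\begin{equation}
\EE\|\gamma^1-\gamma^1_{n,m}\|=O\bigl(N^{-1}\log N\bigr).
\label{eq:false}
\end{equation}

\subsection{Bounded Noise and Balanced Cells}

Let $\mu_S$ be uniform and $x=\gamma(s)+(\varepsilon,0)$, where $\varepsilon$
is an independent fair sign. Fix a point $s$, and let $K$ be the number of
$s_1,\dots,s_m$ in its cell. Condition on $s_1,\dots,s_m$ and suppose
$K\ge1$. The error at $s$ is then $c+Z/K$, where $c$ is a constant and $Z$ is
a sum of $K$ independent signs. We have $\EE Z^2=K$ and $\EE Z^4\le3K^2$. The
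symmetry of $Z$ and H\"older's inequality give
\[
\EE\Bigl|c+\frac ZK\Bigr|\ge\frac{\EE|Z|}{K}
\ge\frac{(\EE Z^2)^{3/2}}{K(\EE Z^4)^{1/2}}\ge\frac1{\sqrt{3K}} .
\]
The count $K$ has mean $N$ and variance at most $N$. By Chebyshev's
inequality, $0<K<2N$ with probability at least $1-1/N$. Integrating over $s$
and bounding the $L^2$ norm below by the $L^1$ norm, we find
\[
\EE\|\gamma^1-\gamma^1_{n,m}\|\ge\frac{1-1/N}{\sqrt{6N}} .
\]
This contradicts \eqref{eq:false}, whatever values are assigned to empty
cells. Because $N/m=1/N$, it also shows that the term $N/m$ in
\eqref{eq:main} has the right order.

\subsection{Exact Data and Unbalanced Cells}

Let $x=\gamma(s)$ and $\mu_S(ds)=3s^2\,ds$. For $n\ge2$ put
$h=1/(2\sqrt N)\le1/8$. The arc $[0,h)$ is a union of cells, it has measure
$h^3$, and $\gamma^1\ge1/\sqrt2$ on it. Each of its cells has measure at most
$3h^2/N=3/(4m)$, and so is empty with probability at least $1/4$. The total
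measure $U$ of the empty cells in this arc thus satisfies $U\le h^3$ and
$\EE U\ge h^3/4$. The estimate vanishes on these cells, and hence
\[
\EE\|\gamma^1-\gamma^1_{n,m}\|\ge\EE\sqrt{U/2}
\ge\frac{\EE U}{\sqrt{2h^3}}\ge\frac{N^{-3/4}}{16}.
\]
This again contradicts \eqref{eq:false}.

\section{Conclusions}

This paper has derived the mean square rate for piecewise constant estimates
of a motion submanifold from orthogonality, the symmetry of the samples, and
the variance of an average. The bound holds for every marginal $\mu_S$ and
every fixed partition, has no logarithm, and requires only a bounded
conditional second moment. The unsquared inequality printed in \cite{pk} is
false in general, but it follows from the same count when the data are exact
and the cells are balanced.

\end{document}
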